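# The Storage Needed for Simulation-Based Optimization of Finite-Horizon Decision Processes under Arbitrary Noise Sequences

Claude

*Autonomous unpublished manuscript*

The SAMW algorithm competes with the best Markov policy of a finite-horizon decision process, whatever noise drives the simulator, but it stores one weight for every policy. We prove unconditional limits on how far this storage can be reduced. Consider $S\ge64$ states, $A\ge2$ actions, $T$ stages, $n$ episodes with costs in $[0,1]$, and $W$ bits of storage. Let $\Lambda=\lceil\log_2(nSAT)\rceil$. If $T\ge80\Lambda^3$, the optimal regret is

$$\min\{n,\ \sqrt{nST}+nST\sqrt{A/W}\}$$

up to powers of $\Lambda$. In this range, no method is substantially better than recording simulated episodes in full. For runs of any length and $A\le S$, keeping the guarantee of SAMW at all times needs $\min\{n,(cSA/\log^2(SAT))^T\}$ bits, up to a factor polynomial in $S$, $A$ and $T$, while $2\Lambda(SA)^T$ bits suffice. Here $c>0$ is an absolute constant. The lower bounds use noise that is independent across episodes but dependent across stages. Computing time is not restricted.

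**Keywords:** Finite-horizon Markov decision processes, simulation-based algorithms, multiplicative weights, storage complexity, regret, memory–sample lower bounds

## 1. Introduction

A simulator for a finite-horizon Markov decision process (MDP) turns a state, an action and some noise into a cost and a next state. Once the noise of an episode is fixed, the system becomes deterministic and any policy can be evaluated on it [1]. We call this deterministic system a *scenario*.

Simulated Annealing with Multiplicative Weights (SAMW) [2] evaluates every Markov policy on each new scenario and reweights the policies exponentially. Its regret is its total cost minus that of the best Markov policy in hindsight. With $S$ states, $A$ actions and $T$ stages, the regret over $n$ episodes is $O(\sqrt{nST\log A})$ for *every* sequence of scenarios [3]. The price is a table of $A^{ST}$ weights. Bhatnagar and Abdulla [4] compared SAMW with actor-critic algorithms that use far smaller tables, and proposed reducing its storage as a problem for further work.

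If the noise has a fixed law and is independent across stages, a table of $O(SAT)$ numbers is enough for regret of order $\sqrt n$ [5]. What distinguishes SAMW is that it needs neither assumption. We ask how much storage this robustness requires.

MDPs with arbitrarily varying transitions have mostly been studied for their statistical and computational difficulty. Exponential weights over policies are used in [6, 7], where computational hardness results are also given. Transitions that vary at only a few stages are treated in [8]. These works do not determine the storage needed.

Storage has been studied for prediction with $P$ unstructured experts, where the optimal regret with $W$ bits is about $\sqrt{nP/W}$ [9, 10]. That lower bound does not apply to policies, because one scenario describes the costs of all $A^{ST}$ policies in about $SAT$ numbers.

The closest lower bounds concern learning from a stream of samples. Raz [11] proved that learning a parity of $d$ bits needs $\Omega(d^2)$ bits of memory or exponentially many samples. This was extended to problems whose matrix is an extractor [12]. When labels have only a bias $\epsilon$ towards the truth, the bound becomes $\Omega(d^2/\epsilon)$ [13], whereas storing enough samples takes $O(d^2/\epsilon^2)$ bits.

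A direct application of these results to MDPs loses in two ways. It gives the power $\epsilon^{-1}$ in place of $\epsilon^{-2}$. It also loses a factor of about $S$. The cost of a policy on a scenario is certified by a single trajectory, so the policy–scenario matrix has large constant submatrices and is a poor extractor.

We overcome both losses and obtain the following results. Write $\Lambda=\lceil\log_2(nSAT)\rceil$.

1. For $S\ge64$, $A\ge2$ and $T\ge80\Lambda^3$, we determine the optimal regret for every storage size, up to powers of $\Lambda$ (Theorem 1). A small average regret $\delta$ needs about $S^2AT^2/\delta^2$ bits. This is the number of scenarios that SAMW needs, $ST/\delta^2$, times the size of one scenario, $SAT$.
2. For $2\le A\le S$ and runs of any length, we bound from both sides the storage needed to keep a square-root regret bound at all times (Theorem 2). The table of SAMW can be replaced by one with $(SA)^T$ entries. For long runs, the base $SA$ cannot be reduced by more than logarithmic factors.

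The lower bounds rest on no complexity assumption. They allow history-dependent policies and unlimited computation.

### 1.1 Application to Trace-Driven Simulation

In the flow control problem of [4], a router selects a source rate from the stage and the observed queue length. With Poisson traffic, the queue length is a controlled Markov chain. Measured traffic, however, is strongly correlated over time [14]. When the simulator is driven by measured traces, each trace is a scenario and the stages are no longer independent. One may still wish to do as well as the best table of rates.

It is natural to hope that the traces can be discarded once a small actor and critic have been updated. Our results show that no general-purpose method can work in this way. Our hard instances are not queues, so savings that exploit the structure of a particular system remain possible.

Section 2 sets out the model, two algorithms and the hard instances. Section 3 contains the proofs. Section 4 draws consequences, and Section 5 concludes.

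## 2. Framework and Algorithms

There are $S\ge2$ states, $A\ge2$ actions labelled $0,\dots,A-1$, and decision stages $r=0,\dots,T-1$. A scenario $w$ consists of an initial state $i_0$, next-state maps $f_r(i,a)$, stage costs $g_r(i,a)$ and a terminal cost $g_T(i)$.

**Assumption (A)** All costs lie in $[0,1]$, and so does the total cost along each trajectory of each scenario.

Let $\Pi$ be the set of deterministic Markov policies $\pi=\{\mu_0,\dots,\mu_{T-1}\}$. A general policy $\sigma$ may also use the earlier states, actions and costs of the current episode. We write $V(\sigma,w)$ for the total cost of $\sigma$ on $w$.

A *controller with storage $W\ge1$* runs for $n\ge2$ episodes and has a memory $M_t\in\{0,1\}^W$, with $M_0$ fixed. In episode $t$ it does two things:

- It selects a policy $\sigma_t$ from $M_{t-1}$ and pays $V(\sigma_t,w_t)$.
- It then sees the whole of $w_t$ and computes $M_t$ from $M_{t-1}$ and $w_t$.

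Both maps are arbitrary. They may depend on $t$ and on an unlimited random string, neither of which counts as storage. Earlier scenarios are available only through the memory.

The regret after $m$ episodes on a fixed sequence $w_1,\dots,w_n$ is

$$R_m=E\sum_{t=1}^mV(\sigma_t,w_t)-\min_{\pi\in\Pi}\sum_{t=1}^mV(\pi,w_t).\tag{1}$$

Let $R^*(n,W)$ be the infimum, over controllers with storage $W$, of the supremum of $R_n$ over sequences satisfying Assumption (A). Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### 2.1 Overview and Motivation

For the lower bound, we hide a policy $\pi$ and give each scenario a slight bias $\epsilon$ in its favor. The likelihood of the observed sequence is then a product over episodes, which we expand into terms indexed by sets of episodes.

We show that the terms of degree at most $k$ behave as if the memory held $K$ complete scenarios and nothing else. Up to logarithms, $k$ is $ST$ and $K$ is $W/(SAT)$. Terms of higher degree are cut at the episode where their degree reaches $k$. At that moment, everything that can affect the future passes through the memory. The resulting remainder is at most about $n(C\epsilon^2K/k)^{k/2}$. Hence the hidden policy cannot be found unless $K$ is of order $k/\epsilon^2$.

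This way of cutting a product is due to Forbes and Kelley [15], who used it to show that bounded independence plus noise fools branching programs; see also [16]. Our additions are a bound on the low-degree terms in terms of $K$ rather than $W$, and a decision process to which this bound applies.

We use two standard results.

*Exponential weights* [3, Theorem 2.3]. Suppose that $P$ experts have losses in $[0,1]$. In round $l$, select an expert with probability proportional to $\exp(-\eta_lL)$, where $L$ is its cumulative loss and $\eta_l=\sqrt{8(\ln P)/l}$. Then the expected regret after any number $l$ of rounds is at most $2\sqrt{l\ln P}$.

*Hypercontractivity* [17, Theorem 9.21]. A polynomial $Q$ of degree at most $j$ in independent uniform signs satisfies, for real $q\ge2$,

$$\|Q\|_q\le(q-1)^{j/2}\|Q\|_2.\tag{2}$$

### 2.2 Two Algorithms with Reduced Storage

Both algorithms are direct implementations of SAMW, and serve to match the lower bounds. Each rounds all costs down to multiples of $1/(n(T+1))$. A rounded scenario has at most $3SAT$ entries of $\Lambda$ bits, so it fits in

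$$W_1=3SAT\Lambda\ \text{ bits}.$$

**Algorithm with Recorded Scenarios (ARS)**

- *Step 0 (Initialize):* Fix an epoch length $m\le n$. Start with an empty record.
- *Step 1:* Suppose that the record holds $l-1$ scenarios, and let $L(\pi)$ be the total cost of $\pi$ on them. Draw $\pi\in\Pi$ with probability proportional to $\exp(-\eta_lL(\pi))$, taking $P=A^{ST}$. Use it for the current episode.
- *Step 2:* Add the rounded scenario to the record. If the record now holds $m$ scenarios, empty it. Return to Step 1 until $n$ episodes have been played.

**Algorithm with a Trajectory Table (ATT)**

- *Step 0 (Initialize):* Set to zero one counter for each sequence $(i_0,a_0,\dots,i_{T-1},a_{T-1})$.
- *Step 1:* In episode $l$, draw a policy as in ARS. Here $L(\pi)$ is the sum of the counters whose sequences satisfy $a_r=\mu_r(i_r)$ for all $r$.
- *Step 2:* For each of the $A^T$ trajectories of the new scenario, add its rounded total cost to its counter. Return to Step 1 until $n$ episodes have been played.

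*Remark:* Step 1 can be performed by enumerating the policies one at a time, so neither algorithm forms a table indexed by $\Pi$. Their running time is still exponential.

### 2.3 Construction of Hard Scenarios

**Assumption (B)** $S\ge64$ and $T\ge80\Lambda^3$.

Let $N=2^\nu$ be the largest power of two with $4N\le S$, and put

$$G=\Big\lfloor\frac{T}{4\Lambda\nu+2}\Big\rfloor,\qquad k_0=\frac N{16},\qquad k=\Big\lfloor\frac{NG}{32\Lambda}\Big\rfloor,\qquad B=\frac{NAG}{32}.\tag{3}$$

We use states $(p,z,\tau)$, with a *position* $p\in\{0,1\}^\nu$, a bit $z$ and a sign $\tau$. Any remaining states are never reached. A scenario is specified by

- shifts $d_0,\dots,d_{T-1}\in\{0,1\}^\nu$;
- tables $s_1,\dots,s_G$, each assigning a sign $s_h(p,a)$ to every position–action pair;
- a label $b\in\{\pm1\}$.

At stage $r$, the position encodes the *address* $u=p\oplus d_r$, where $\oplus$ is bitwise addition modulo 2 and $d_T=0$. This encoding is a bijection, so we may describe $f_r$ by its effect on $(u,z,\tau)$. Initially $(u,z,\tau)=(0,0,1)$.

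A *pass* is a run of consecutive stages in which $u$ stays fixed and each action is added to $z$ modulo 2. The resulting sum is the *output* of the pass. The last transition of the pass uses the output as described below and resets $z$ to zero.

The episode begins with $G$ *blocks*. Block $h$ starts with $\nu$ *short passes* of $2\Lambda$ stages each, and the output of the $l$th pass is written into the $l$th bit of $u$. The block ends with one *look-up stage*, which multiplies $\tau$ by $s_h(p,a)$ and resets $u$ to zero.

The remaining stages, at least $T/2$ in number, form one *long pass*. It changes the sign of $\tau$ if its output is 1.

All stage costs are zero and the terminal cost is $(1-b\tau)/2$. Let $F(\sigma,w)$ be the final sign $\tau$ under the policy $\sigma$. It does not depend on $b$.

The *hidden policy* $\pi$ is random and looks only at the position. Its entries $\mu_r(p)$ are independent. They are uniform on $\{0,1\}$ within passes and uniform on all $A$ actions at look-up stages.

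Given $\pi$, the scenarios $w_1,\dots,w_n$ are independent. Their shifts and table entries are independent and uniform, and the label has conditional mean

$$E[b_t\mid\pi,\text{shifts},\text{tables}]=\epsilon F(\pi,w_t).\tag{4}$$

From now on, $d_{t,r}$ and $s_t=(s_{t,1},\dots,s_{t,G})$ denote the shifts and tables of episode $t$. Write $\pi=(x,y)$, where $x$ consists of the entries for the long pass and $y$ of the rest. Once all shifts are fixed,

$$F(\pi,w_t)=\chi_t(x)\,\psi_t(y,s_t).\tag{5}$$

Here $\chi_t$ is the sign produced by the long pass, and $\psi_t$ is the product of the $G$ table entries read.

## 3. Regret and Storage Analysis

We first analyze the algorithms. We then prove a general lower bound, apply it to the construction, and finally treat runs of arbitrary length.

### 3.1 Analysis of the Algorithms

Put $\rho_0=3\sqrt{ST\ln A}$.

**Lemma 1** *Under Assumption (A), ARS uses at most $mW_1$ bits and has $R_n\le2\rho_0n/\sqrt m$. ATT uses at most $2\Lambda(SA)^T$ bits. Both ATT and ARS with $m=n$ have $R_t\le\rho_0\sqrt t$ for all $t\le n$.*

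*Proof:* Rounding lowers the cost of an episode by at most $1/n$. The regret over the first $l$ episodes of an epoch is therefore at most $2\sqrt{lST\ln A}+1\le\rho_0\sqrt l$. There are at most $2n/m$ epochs, and the total regret is at most the sum of their regrets.

In each scenario, exactly one trajectory is consistent with a given $\pi$. Hence ATT computes the same weights as ARS with $m=n$. Each of its counters takes at most $n^2(T+1)+1\le2^{2\Lambda}$ values. □

### 3.2 A General Lower Bound on Storage

In this subsection, $x,y,s_1,\dots,s_n$ are any independent random variables with finite ranges, and $\pi=(x,y)$. Let $\chi_t(x)$ and $\psi_t(y,s_t)$ take values $\pm1$, and put $F_t=\chi_t\psi_t$. Given all these variables, the labels $b_t\in\{\pm1\}$ are independent with means $\epsilon F_t$. The memory $M_t\in\{0,1\}^W$ is a deterministic function of $(t,M_{t-1},s_t,b_t)$.

A subscript $I\subseteq\{1,\dots,n\}$ denotes a product, as in $F_I=\prod_{t\in I}F_t$. Inner products and norms of functions of $\pi$ are those of $L^2$ under the law of $\pi$. We assume the following for integers $k\ge k_0\ge1$ and reals $G,B>0$.

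**(C1)** $E\chi_I(x)=0$ whenever $1\le|I|\le2k$.

**(C2)** If $1\le|D|=\ell\le k_0$ and $\phi(y)$ has norm at most one, then
$$P\big(\langle\phi,\psi_D\rangle^2>2^{-G\ell}\big)\le2^{-B\ell},$$
where the probability is over $(s_t)_{t\in D}$.

**(C3)** $2n\le2^G$, $\ 16n\le2^k$, and $n^k\le2^{\min\{Gk_0,\,B/2\}}$.

Call a sequence of sets an *$\ell$-chain* if each set has at least $\ell$ elements outside the union of its predecessors. For $\ell=1$, a bound of the following form is due to Füredi and Tuza [18].

**Lemma 2** *If a family $\mathcal F$ of $j$-element subsets of $\{1,\dots,n\}$ contains no $\ell$-chain of length $m$, then*

$$|\mathcal F|\le\binom{m\ell+j}{j}n^{\ell-1}.$$

*Proof:* Fix an order on $\mathcal F$. We identify an unknown $I\in\mathcal F$ by membership questions, asked in phases.

In phase $l$, let $J_l$ be the first member of $\mathcal F$ that avoids all elements answered "no" so far. It exists because $I$ is such a member. Ask, in increasing order, about the elements of $J_l$ that have not been asked about before. On the $\ell$th "no" of this phase, start the next phase. If $J_l$ is exhausted before that, stop.

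If $m$ phases were completed, then $J_m,\dots,J_1$ would be an $\ell$-chain. The procedure therefore stops with fewer than $m\ell$ negative answers and at most $j$ positive ones.

No complete answer string is a prefix of another. We can thus pad these strings injectively to strings with exactly $m\ell$ negative and $j$ positive answers. So there are at most $\binom{m\ell+j}{j}$ of them.

At termination, all but at most $\ell-1$ elements of the last $J_l$ are known to lie in $I$. This leaves at most $n^{\ell-1}$ possibilities for $I$. □

**Lemma 3** *Assume (C1)–(C3). Let $K\ge4k$ be an integer and let $W\le BK/8$. For $0\le j\le k$ and any $2^W$ functions $\phi_v(\pi)$ of norm at most one,*

$$E\max_v\sum_{|I|=j}|\langle\phi_v,F_I\rangle|\le2\binom{K+j}{j}^{1/2}.\tag{6}$$

*Proof:* The case $j=0$ is immediate. Let $j\ge1$ and fix one function $\phi$. Put $\phi_I(y)=E_x[\phi(x,y)\chi_I(x)]$. By (C1), the $\chi_I$ with $|I|=j$ are orthonormal, so Bessel's inequality gives $\sum_I\|\phi_I\|^2\le1$.

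Define $\zeta_I=\langle\phi_I,\psi_I\rangle^2/\|\phi_I\|^2$, with $\zeta_I=0$ if $\phi_I=0$. Then $\zeta_I$ lies in $[0,1]$ and depends only on $(s_t)_{t\in I}$. By the Cauchy–Schwarz inequality,

$$\sum_{|I|=j}|\langle\phi,F_I\rangle|=\sum_{|I|=j}\|\phi_I\|\,\zeta_I^{1/2}\le\Big(\sum_{|I|=j}\zeta_I\Big)^{1/2}.\tag{7}$$

For $1\le\ell\le k_0$, let $\mathcal F_\ell=\{I:\zeta_I>2^{-G\ell}\}$. Suppose that $D\subseteq I$ has $\ell$ elements, and condition on all $s_t$ with $t\notin D$. Applying (C2) to $\phi_I\psi_{I\setminus D}/\|\phi_I\|$ shows that $I\in\mathcal F_\ell$ has conditional probability at most $2^{-B\ell}$.

Now fix an $\ell$-chain of length $m$. Apply this bound to its last set, with $D$ outside the earlier sets, and continue backwards. The whole chain lies in $\mathcal F_\ell$ with probability at most $2^{-B\ell m}$.

Take $m=\lfloor K/\ell\rfloor$, so that $K/2\le m\ell\le K$. There are at most $n^{km}\le2^{Bm/2}$ chains of this length. Thus $\mathcal F_\ell$ contains one with probability at most $2^{-B\ell m/2}\le2^{-BK/4}$.

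If no $\mathcal F_\ell$ contains such a chain, then Lemma 2 and (C3) give

$$\sum_I\zeta_I\le\sum_{\ell=1}^{k_0}2^{-G(\ell-1)}|\mathcal F_\ell|+n^j2^{-Gk_0}\le\binom{K+j}{j}\sum_{\ell\ge1}(n2^{-G})^{\ell-1}+1\le3\binom{K+j}{j}.$$

The probability that this bound fails for some $\phi_v$ is at most

$$2^Wk_02^{-BK/4}\le k_02^{-B}\le n^{-k}.$$

Here we used $K\ge8$ and $k_0\le k\le n^k\le2^{B/2}$. In every case $\sum_I\zeta_I\le n^k$. The expected maximum of $\sum_I\zeta_I$ over $v$ is therefore at most $4\binom{K+j}{j}$. Equation (7) and Jensen's inequality give (6). □

**Lemma 4** *Assume (C1)–(C3), $0<\epsilon\le1/8$ and $W\le kB/(256\epsilon^2)$. For each memory value $v$, let $\mathcal N_v$ be a set of values of $\pi$ with prior probability at most $2^{-4k}$. Then*

$$P(\pi\in\mathcal N_{M_m})\le1/4\qquad\text{for all }0\le m\le n.$$

*Proof:* Let $K=\lfloor k/(16\epsilon^2)\rfloor$. Then $K\ge4k$, $W\le BK/8$ and $\epsilon^2(K+k)\le5k/64$.

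Let $E_0$ denote expectation when the labels are uniform and independent of everything else. Given $\pi$, the true law of the first $m$ observations has density $\prod_{t\le m}(1+\epsilon b_tF_t)$ relative to this law. Expand the product, and group the sets of size at least $k$ by their $k$ smallest elements. This gives

$$\prod_{t\le m}(1+\epsilon b_tF_t)=\sum_{|I|<k}\epsilon^{|I|}b_IF_I+\epsilon^k\sum_{t\le m}\ \sum_{\substack{|I|=k\\ \max I=t}}b_IF_I\prod_{t<t'\le m}(1+\epsilon b_{t'}F_{t'}),\tag{8}$$

where $I\subseteq\{1,\dots,m\}$. Multiply by the indicator of $\pi\in\mathcal N_{M_m}$, apply $E_0$, and average over $\pi$. The left side becomes the probability that we want to bound.

For the first sum, apply Lemma 3 to the indicators of the sets $\mathcal N_v$, which have norm at most $2^{-2k}$. For $j\le k$,

$$\epsilon^{2j}\binom{K+j}{j}\le\frac{(5k/64)^j}{j!}\le2^k.$$

The first sum thus contributes at most $2k\,2^{-3k/2}\le1/8$, since $k\ge5$ by (C3).

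For the term $t$ of the second sum, condition on the first $t$ observations. The last product in (8) is the density of the later observations. Integrating the indicator against it gives $\phi_{t,M_t}(\pi)$, where $\phi_{t,v}(\pi)$ is the probability, given $\pi$ and starting from memory $v$ after episode $t$, that $\pi\in\mathcal N_{M_m}$.

For each $t$, these are $2^W$ functions with values in $[0,1]$. By Lemma 3, the term is at most

$$2\epsilon^k\binom{K+k}{k}^{1/2}\le2(5e/64)^{k/2}\le2^{1-k}.$$

The second sum therefore contributes at most $2n2^{-k}\le1/8$. □

### 3.3 The Trade-off between Storage and Regret

We return to the construction of Section 2.3, under Assumption (B). We have $N\ge16$, $N>S/8$, $\nu\le\Lambda$ and $N\ge4\nu$. Hence

$$G\ge\frac{T}{10\Lambda\nu}\ge8\Lambda,\qquad NG\ge32\Lambda^2,\qquad k\ge\max\{\Lambda,k_0\}.\tag{9}$$

Since $16n\le2^\Lambda$ and $n^k\le2^{NG/32}$, the parameters (3) satisfy (C3).

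Call the shifts of the $n$ episodes *good* if every pass has the following property. Take any nonempty set $D$ of episodes, with $|D|\le k_0$ for a short pass and $|D|\le2k$ for the long pass. Take any addresses $(u_t)_{t\in D}$. Then, at some stage $r$ of the pass, some position occurs an odd number of times among $(u_t\oplus d_{t,r})_{t\in D}$.

**Lemma 5** *The shifts are good with probability at least $3/4$. For good shifts, (C1) holds. Moreover, for good shifts and any set $D$ of at most $k_0$ episodes, the look-up positions $p_{t,h}$ of the hidden policy, for $t\in D$ and $h\le G$, are independent and uniform. They are also independent of its entries at the look-up stages.*

*Proof:* Let $q_\ell$ be the probability that $\ell$ independent uniform positions all occur with even multiplicity. It equals the $\ell$th moment of the average of $N$ independent uniform signs. So it vanishes for odd $\ell$ and is nonincreasing over even $\ell$. Counting pairings gives $q_\ell\le(\ell/N)^{\ell/2}$. As $N/4$ is even, it follows that $q_\ell\le2^{-\min\{\ell,N/4\}}$.

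Let a pass have length $L$. For all sizes $\ell=|D|$ under consideration, $L\min\{\ell,N/4\}\ge2\Lambda\ell$. This is clear for short passes. For the long pass, it follows from $L\ge2\Lambda$ and $LN/4\ge NG/8\ge4\Lambda k$.

A union bound over passes, sets and addresses now bounds the failure probability by

$$T\sum_{\ell\ge1}(nN)^\ell2^{-2\Lambda\ell}\le2T2^{-\Lambda}\le1/4.$$

For fixed addresses, the outputs of a pass are linear forms modulo 2 in the entries of the hidden policy. Goodness says that the forms belonging to the episodes of $D$ are linearly independent. Their values are therefore independent uniform bits. For the long pass, this gives (C1).

In a short pass, the addresses depend only on entries from earlier stages. Conditionally on those entries, the new address bits are independent and uniform over $t\in D$. Induction over the passes shows that the completed addresses, and hence the look-up positions, are independent and uniform. They do not involve any entry from a look-up stage. □

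The next lemma is where the full size of a scenario enters.

**Lemma 6** *For good shifts, (C2) holds with the parameters (3).*

*Proof:* Fix $D$ with $|D|=\ell\le N/16$, and $\phi$ with $\|\phi\|\le1$. Let $a_{t,h}$ be the action of the hidden policy at the look-up position $p_{t,h}$. Then

$$\xi:=\langle\phi,\psi_D\rangle=E_y\Big[\phi(y)\prod_{t\in D}\prod_{h\le G}s_{t,h}(p_{t,h},a_{t,h})\Big].$$

Call $(t,h)$ a *repeat* if $p_{t,h}=p_{t',h}$ for some $t'<t$ in $D$. For $J\subseteq D\times\{1,\dots,G\}$, let $\xi_J$ be the contribution to $\xi$ of those $y$ whose set of repeats is $J$.

Let $\theta$ assign a position and an action to each pair outside $J$. Let $\mathcal E_{J,\theta}$ be the event that the set of repeats is $J$ and the other pairs follow $\theta$. On this event, the specified positions within each block are distinct, so the actions at them are distinct entries of the hidden policy. Each repeat must fall on one of at most $\ell$ specified positions. Lemma 5 therefore gives

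$$P(\mathcal E_{J,\theta})\le(NA)^{-(G\ell-|J|)}(\ell/N)^{|J|}.\tag{10}$$

Fix the tables indexed by $J$. Then $\xi_J$ is a polynomial of degree $G\ell-|J|$ in the entries of the other tables, with one monomial for each $\theta$. By the Cauchy–Schwarz inequality, the squared coefficient of that monomial is at most $P(\mathcal E_{J,\theta})\,E[\phi^2\mathbf 1_{\mathcal E_{J,\theta}}]$. The events are disjoint, so the sum of the squared coefficients is at most the right side of (10).

Apply (2) with $q=NA/16\ge2$, and then average over the tables in $J$. This yields

$$\|\xi_J\|_q\le\Big(\frac q{NA}\Big)^{(G\ell-|J|)/2}\Big(\frac\ell N\Big)^{|J|/2}\le4^{-G\ell}.$$

There are $2^{G\ell}$ sets $J$, so $\|\xi\|_q\le2^{-G\ell}$. By Markov's inequality,

$$P(\xi^2>2^{-G\ell})\le2^{-qG\ell/2}=2^{-B\ell}.\qquad\square$$

For deterministic policies $\sigma$ and $\pi$, put $\kappa(\sigma,\pi)=E[F(\sigma,w)F(\pi,w)]$, averaged over fresh shifts and tables. By (4), when $\pi$ is hidden, the expected cost of $\sigma$ exceeds that of $\pi$ by

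$$\frac\epsilon2\big(1-\kappa(\sigma,\pi)\big).\tag{11}$$

**Lemma 7** *For every deterministic policy $\sigma$, possibly history-dependent, the set of hidden policies $\pi$ with $\kappa(\sigma,\pi)\ge3/4$ has prior probability at most $2^{-4k}$.*

*Proof:* Suppose that the set is nonempty, and fix a member $\pi'$. For each member $\pi$, the signs $F(\pi,w)$ and $F(\sigma,w)$ differ with probability at most $1/8$. Hence $\kappa(\pi,\pi')\ge1/2$.

Let $\alpha_h$ be the fraction of positions at which $\pi$ and $\pi'$ agree in the $h$th look-up stage. Given the shifts, the average of $F(\pi,w)F(\pi',w)$ over the tables vanishes unless the two policies read the same entry of every table. For fixed $\pi$, the shifts at the look-up stages make its look-up positions independent and uniform. Therefore

$$\frac12\le\kappa(\pi,\pi')\le\prod_h\alpha_h\le\exp\Big(-\sum_h(1-\alpha_h)\Big).$$

So $\pi$ and $\pi'$ differ in at most $N$ of their $NG$ look-up entries.

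Under the prior, these entries differ independently, each with probability at least $1/2$. The probability of at most $N$ differences is at most $2^{-NG}(eG)^N$. Since $G\ge10$, this is at most $2^{-NG/2}\le2^{-4k}$. □

We now have the main result.

**Theorem 1** *Let $S\ge64$, $A\ge2$, $n\ge2$ and $T\ge80\Lambda^3$, where $\Lambda=\lceil\log_2(nSAT)\rceil$. For $W\ge1$, put*

$$\Phi=\min\Big\{n,\ \sqrt{nST}+nST\sqrt{A/W}\Big\}.$$

*Then, under Assumption (A),*

$$c\,\Lambda^{-3}\,\Phi\le R^*(n,W)\le C\,\Lambda\,\Phi.$$

*The lower bound holds in expectation even for scenarios drawn independently from one unknown distribution.*

*Proof:* For the upper bound with $W\ge W_1$, apply Lemma 1 with $m=\min\{n,\lfloor W/W_1\rfloor\}$. The regret is at most

$$2\rho_0\big(\sqrt n+n\sqrt{2W_1/W}\big),$$

and it is always at most $n$. This gives the claim. If $W<W_1$, then $\Lambda\Phi\ge cn$ and the bound $n$ suffices.

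For the lower bound, use the construction of Section 2.3 with

$$\epsilon=\min\Big\{\frac18,\ \frac1{16}\sqrt{kB/W}\Big\}.$$

It suffices to bound the expected excess cost over the hidden policy for each value of the controller's random string. We may therefore take the controller to be deterministic.

Fix $t$. Let $\sigma_{t,v}$ be the policy used in episode $t$ when the memory is $v$, and let

$$\mathcal N_v=\{\pi:\kappa(\sigma_{t,v},\pi)\ge3/4\}.$$

The shifts are independent of $\pi$ and of the tables. Conditionally on good shifts, Lemmas 5–7 verify the hypotheses of Lemma 4. Allowing for bad shifts, we obtain

$$P(\pi\in\mathcal N_{M_{t-1}})\le\frac14+\frac14,\qquad\text{and so}\qquad E\,\kappa(\sigma_t,\pi)\le\frac78.$$

Given $\pi$, the scenario $w_t$ is independent of $M_{t-1}$. By (11), each episode contributes at least $\epsilon/16$ to the expected excess cost. From (3) and (9), $kB\ge cS^2AT^2/\Lambda^5$. Thus

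$$R^*(n,W)\ge n\min\Big\{\frac1{128},\ c\,\Lambda^{-5/2}ST\sqrt{A/W}\Big\}.\tag{12}$$

Finally, on these scenarios every controller can be simulated by one that records all past scenarios exactly, in $nW_1$ bits. Hence (12) also holds with $nW_1$ in place of $W$ on the right. This gives $R^*(n,W)\ge c\Lambda^{-3}\min\{n,\sqrt{nST}\}$. Together, the two bounds prove the claim. □

### 3.4 Analysis for Runs of Arbitrary Length

Some restriction on $n$ is necessary in Theorem 1, since ATT has square-root regret with storage that grows only logarithmically in $n$. We now show that ATT cannot be improved much.

The proof divides the run into segments and treats the memory as a message between them. This is a standard device; see [19] for a related communication argument in tensor estimation.

Let $2\le A\le S$, and now put $N=\lfloor S/2\rfloor$. Let $A'$ be the largest even integer not exceeding $\min\{A,N+1\}$. Then $A'-1\le N$ and $N(A'-1)\ge SA/18$.

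We use a simpler construction, with states $(p,\tau)$ and $p\in\{1,\dots,N\}$. The position at stage $r$ is an independent uniform value $d_r$, whatever the earlier actions were. The sign starts at 1, and action $a$ at stage $r$ multiplies it by $s_r(a)$.

The $s_r$ are independent and uniform among the sign functions on $\{0,\dots,A'-1\}$ with sum zero. Other actions act like action 0. The hidden policy has independent uniform entries $\mu_r(p)\in\{0,\dots,A'-1\}$. Costs and labels are as before. Thus (11) still holds, and

$$F(\pi,w)=\prod_{r=0}^{T-1}s_r(\mu_r(d_r)),\qquad E_\pi F(\pi,w)=0.\tag{13}$$

In this subsection $k\ge1$ is a free integer, and

$$\gamma=\Big(\frac{2k^2}{N(A'-1)}\Big)^T.$$

**Lemma 8** *Run a deterministic controller from a fixed memory value for $m\le\epsilon^{-2}$ episodes. Let $P_\pi$ be the law of its final memory when $\pi$ is hidden, and let $P_0$ be the law under uniform labels. If $\epsilon\sqrt W\le1/2$ and $km\gamma\le1/2$, then*

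$$E_\pi\|P_\pi-P_0\|_1\le4\epsilon\sqrt W+3\sqrt{2km\gamma}+2^{-(k-1)/2}.\tag{14}$$

*Proof:* Condition on the positions and tables. Write $F_t=F(\pi,w_t)$, and let $M$ be the final memory as a function of the labels $b$. It suffices to bound the average of

$$\sum_v\Big|E_b\Big[\mathbf 1_{\{M=v\}}\sum_{I\ne\emptyset}\epsilon^{|I|}b_IF_I\Big]\Big|,$$

where $b$ is uniform. By orthogonality of the $b_I$, the terms with $|I|>k$ contribute at most $(\sum_{j>k}1/j!)^{1/2}\le2^{-(k-1)/2}$.

Fix $1\le j\le k$. Let $H$ be the Gram matrix of $(F_I)_{|I|=j}$ in $L^2(\pi)$, and let $\beta_v$ be the vector $(E_b[b_I\mid M=v])_{|I|=j}$. Write $\|\cdot\|_F$ for the Frobenius norm. After averaging over $\pi$, the terms of degree $j$ contribute at most $\epsilon^j$ times

$$E_b\|H^{1/2}\beta_M\|\le E_b\|\beta_M\|+\|H^{1/2}-\mathrm{Id}\|_F\le2W^{j/2}+\|H-\mathrm{Id}\|_F.\tag{15}$$

The first inequality uses the triangle inequality, Jensen's inequality and orthonormality of the $b_I$. For the second, observe that $E_b\|\beta_M\|=E_bQ_M(b)$, where $Q_v=\sum_I\beta_{v,I}b_I/\|\beta_v\|$, with $Q_v=0$ if $\beta_v=0$. By (2) with $q=W+1$, the expected maximum of these $2^W$ polynomials is at most $2W^{j/2}$. We also used $|\sqrt\lambda-1|\le|\lambda-1|$ for the eigenvalues of $H$.

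It remains to average $\|H-\mathrm{Id}\|_F$. If $I$ and $I'$ have a symmetric difference of size $2\ell$, then

$$E\,H_{I,I'}^2=E\,\kappa(\pi,\pi')^{2\ell}$$

for independent hidden policies $\pi$ and $\pi'$.

By (13), $\kappa(\pi,\pi')$ is a product of $T$ independent factors of the form $N^{-1}\sum_pY_p$. Here $Y_p$ equals 1 if the policies agree at $p$, and $-1/(A'-1)$ otherwise. The $Y_p$ are independent and bounded by one in absolute value, with mean zero and variance $1/(A'-1)$.

In the expansion of the $2\ell$th moment, only terms with at most $\ell$ distinct indices survive. Hence

$$E\Big(\frac1N\sum_pY_p\Big)^{2\ell}\le N^{-2\ell}\sum_{l=1}^{\ell}\binom Nl\frac{l^{2\ell}}{(A'-1)^l}\le\Big(\frac{2\ell^2}{N(A'-1)}\Big)^\ell.$$

Thus $EH_{I,I'}^2\le\gamma^\ell$. Each $I$ has at most $(km)^\ell$ such partners $I'$, and the diagonal entries of $H$ equal one. Therefore

$$E\|H-\mathrm{Id}\|_F^2\le\binom mj\,2km\gamma.$$

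Multiply (15) by $\epsilon^j$ and sum over $j$. The bounds $\epsilon^{2j}\binom mj\le1/j!$ and $\sum_{j\ge1}(j!)^{-1/2}\le3$ give (14). □

**Theorem 2** *Let $2\le A\le S$ and $\rho\ge3\sqrt{ST\ln A}$. Let $W^*$ be the least storage of a controller that has $R_t\le\rho\sqrt t$ for all $t\le n$, on every sequence satisfying Assumption (A). Then*

$$\frac c{\rho^9}\min\Big\{n,\ \Big(\frac{cSA}{\log^2(2\rho)}\Big)^T\Big\}\le W^*\le3\Lambda\min\big\{nSAT,\ (SA)^T\big\}.$$

*Proof:* The upper bound follows from Lemma 1.

For the lower bound, take $k=\lceil20+4\log_2\rho\rceil$ and $n'=\min\{n,\lfloor c_1/(\rho^3\gamma)\rfloor\}$, where $c_1$ is a small absolute constant. Suppose that a controller with the stated guarantee has $1\le W\le c_1n'/\rho^6$. As before, fix its random string.

Put $\epsilon=5\rho/\sqrt{n'}$, which is at most one, and $m=\lfloor\epsilon^{-2}\rfloor$. Any initial part of the first $n'$ episodes splits into at most $100\rho^2$ segments of length at most $m$. We have

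$$\epsilon\sqrt W\le\frac{5\sqrt{c_1}}{\rho^2},\qquad km\gamma\le\frac{Cc_1}{\rho^4}.$$

For small enough $c_1$, Lemma 8 therefore applies, and each of the three terms in (14) is at most $1/(600\rho^2)$.

Replace the biased labels by uniform labels one segment at a time, starting with the first. At each replacement, the memory entering the segment is independent of $\pi$, and the later segments cannot increase $\ell_1$ distance. So at every time up to $n'$, the laws of the memory under biased and uniform labels have $\ell_1$ distance at most $1/2$, on average over $\pi$.

Under uniform labels, $E\kappa(\sigma_t,\pi)=0$ by (13). Under the true labels, it follows that $E\kappa(\sigma_t,\pi)\le1/2$. By (11), the expected regret after $n'$ episodes is at least $\epsilon n'/4>\rho\sqrt{n'}$, which is a contradiction.

Hence $W^*\ge\max\{1,c_1n'/\rho^6\}\ge c\rho^{-9}\min\{n,1/\gamma\}$. The claim follows from $k\le C\log(2\rho)$ and $N(A'-1)\ge SA/18$. □

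## 4. Consequences

Table 1 collects the storage bounds. The first lower bound is a rearrangement of (12). The corresponding upper bound comes from ARS with $m=\lceil4\rho_0^2/\delta^2\rceil$, and it requires $n\ge m$.

**Table 1.** Storage in bits under Assumption (A)

| Guarantee | Conditions | Necessary | Sufficient |
|---|---|---|---|
| $R_n\le\delta n$ | Assumption (B), $\delta<1/128$ | $cS^2AT^2/(\Lambda^5\delta^2)$ | $C\Lambda^2S^2AT^2/\delta^2$ |
| $R_t\le\rho\sqrt t$ for all $t\le n$ | $A\le S$, $\rho\ge\rho_0$ | $c\rho^{-9}\min\{n,(cSA/\log^2(2\rho))^T\}$ | $3\Lambda\min\{nSAT,(SA)^T\}$ |

A tabular actor and critic, or a table of Q-values, holds $O(SAT)$ numbers. Suppose that each number has a bit length polynomial in $\Lambda$. Under Assumption (B), once $ST$ exceeds a suitable power of $\Lambda$, Equation (12) gives such a method a worst-case average regret of at least $1/128$. This holds for every update rule and every choice of step sizes. SAMW reaches that accuracy in $O(ST\log A)$ episodes.

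Lemma 4 also gives the power $\epsilon^{-2}$ for parity with noise. Split a uniform secret of $d=4G$ bits into halves $x$ and $y$. Let $\chi_t$ and $\psi_t$ be the corresponding halves of a uniformly random parity, and suppose that $2\le n\le2^{c\sqrt d}$.

By Parseval's identity, (C2) holds with $k_0=1$ and $B=G$. With $k=\lfloor G/(2\log_2n)\rfloor$, condition (C3) holds. Condition (C1) fails with probability at most $2n^{2k}2^{-2G}\le2^{1-G}$. Let $\mathcal N_v$ contain just the secret that the learner outputs from memory $v$.

It follows that, for bias $\epsilon\le1/8$, recovering the secret with probability $1/2$ from a stream of $n$ samples needs

$$W\ge\frac{c\,d^2}{\epsilon^2\log n}.$$

This exceeds the bound $\Omega(d^2/\epsilon)$ of [13] when $1/\epsilon$ is large compared with $\log n$. The bound of [13] covers longer streams, of length up to $2^{cd}$.

## 5. Conclusions

We determined, up to logarithmic factors, the trade-off between storage and regret for finite-horizon decision processes driven by arbitrary scenarios, when $S\ge64$ and $T\ge80\Lambda^3$. In that range it is essentially optimal to record as many complete scenarios as will fit and run SAMW on them. For runs of any length, the table of SAMW can be reduced from one entry per policy to one entry per trajectory. For $A\le S$, Theorem 2 limits any further reduction.

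We did not optimize the constants or the powers of $\Lambda$, and the results are asymptotic in nature. The full trade-off remains open when the run is too long, or the horizon too short, for Assumption (B). It would also be useful to know how much storage can be saved when the trace may be read several times, or when the system is a queue.
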